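# Worst-Case Privacy Loss of Output Perturbation Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data release mechanism that observes only the useful data $Y$ (output perturbation) may have to leak more about the sensitive data $X$ than one that observes both (full data). Wang, Basciftci, and Ishwar determined when the two perform equally well, and computed both tradeoffs for a symmetric data model. Their formulas imply an excess mutual information leakage of about $H(Y)/4$. We ask whether this is the worst case. We show that it is, up to an additive constant, among all data models when distortion is the probability of error. It is also the worst case among all distortion measures when $Y$ is uniform and $X$ is a random linear measurement of $Y$. In general, however, the answer is no. Using random bases of a binary vector space, we construct problems in which a full data mechanism is perfectly private, while every output perturbation mechanism with the same utility leaks $H(Y)/4+\Omega(\sqrt{H(Y)}\log H(Y))$ bits. We also prove that the excess leakage never exceeds $\frac12(1-\frac1e)H(Y)\approx0.316\,H(Y)$, for any data model and any distortion measure.

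## I. Introduction

A privacy-preserving release should describe the useful data $Y$ accurately while revealing little about correlated sensitive data $X$. How well this can be done depends on the input to the release mechanism. A *full data* mechanism sees $(X,Y)$, so it can suppress exactly those parts of $Y$ that are revealing in the record at hand. An *output perturbation* mechanism sees only $Y$ and must guess what to suppress. Since sensitive data are often unavailable, one would like to know how much privacy this restriction can cost.

We use the information-theoretic formulation of [2], [3], as extended to constrained inputs by Wang, Basciftci, and Ishwar [1]. They proved that the two kinds of mechanism have the same tradeoff for every distortion measure exactly when the common information of $(X,Y)$ equals $I(X;Y)$. Later comparisons concern the feasibility of perfect privacy [4], and bounds on the utility $I(Y;Z)$ of a release $Z$ with zero or bounded leakage [5], [6]. To our knowledge, the largest possible excess leakage, over all data models and distortion measures, has not been studied.

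An elementary argument bounds the excess leakage by $H(Y)/2$. The *symmetric pair* model solved in [1] has an excess leakage of about $H(Y)/4$. We ask: **is the symmetric pair the worst case for output perturbation?**

Our answer has three parts. First, one quarter is the sharp constant in two broad settings: probability of error with an arbitrary data model, and linear data models with an arbitrary distortion measure. Second, the constant $\frac12(1-\frac1e)$ is valid without any assumptions. Third, and this is the main result, the constant one quarter fails in general. Thus the worst-case ratio $\kappa$ of excess leakage to $H(Y)$ satisfies

$$\frac14<\kappa\le\frac12\Big(1-\frac1e\Big)<0.3161. \tag{1}$$

We do not determine the exact value of $\kappa$.

Several ideas come from outside the privacy literature. Our general bound resembles the correlation gap for submodular functions [7]. There, all elements of a random set are made independent, whereas we decouple two arbitrary observations, and our proof is different. For linear models we use a filtration of Harder–Narasimhan type [8], in the spirit of the subgroup arguments for discrete Brascamp–Lieb inequalities [9]. The counterexample uses the correspondence between entropies and subgroups [10], under which matrix groups are known to violate linear rank inequalities [11]. The idea of gaining a lower-order term from a forgotten ordering is suggested by a finite-field example of Kaced and Romashchenko [12].

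Sec. II defines the privacy loss and reduces it to a comparison of two mutual informations. Sec. III gives the upper bounds, and Sec. IV constructs the counterexample. The longer proofs are in the appendices.

## II. Privacy Loss Problem

All alphabets are finite, logarithms are to base two, and $P_X$ and $P_Y$ have full support. A *data model* is a distribution $P_{X,Y}$. A *distortion measure* is a nonnegative functional $D(P_{Y,Z})$, where the release $Z$ takes values in a given alphabet $\mathcal Z$. It is an *expected distortion* if $D(P_{Y,Z})=E[d(Y,Z)]$ for some $d:\mathcal Y\times\mathcal Z\to[0,\infty)$. The optimal tradeoffs of [1], with mutual information as the privacy measure, are

$$\pi_{\rm FD}(\delta):=\inf_{P_{Z|X,Y}:\,D(P_{Y,Z})\le\delta}I(X;Z),\qquad \pi_{\rm OP}(\delta):=\inf_{P_{Z|Y}:\,D(P_{Y,Z})\le\delta}I(X;Z),$$

where $X\to Y\to Z$ is a Markov chain in the second problem.

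**Averaged release:** For a full data release $Z$, let $Z'$ be the output perturbation release with $P_{Z'|Y}=P_{Z|Y}$, as in the proof of [1, Theorem 2]. The two releases have the same distortion. In particular, the two problems above are feasible for the same values of $\delta$.

**Privacy loss:** We define

$$\Delta(X;Y):=\sup_{\mathcal Z,\,D,\,\delta}\big[\pi_{\rm OP}(\delta)-\pi_{\rm FD}(\delta)\big],\qquad \kappa:=\sup_{P_{X,Y}:\,H(Y)>0}\frac{\Delta(X;Y)}{H(Y)},$$

where $\delta$ ranges over feasible levels. The first lemma removes the distortion measure from the problem, and shows that expected distortions already give the supremum.

**Lemma 1. (Reduction to Averaged Releases)** *We have*

$$\Delta(X;Y)=\sup_{\mathcal Z,\,P_{Z|X,Y}}\big[I(X;Z')-I(X;Z)\big].$$

*Moreover, for each full data release $Z$ and each $\eta>0$, there are an expected distortion and a level $\delta$ with $\pi_{\rm FD}(\delta)\le I(X;Z)$ and $\pi_{\rm OP}(\delta)\ge I(X;Z')-\eta$.*

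Appendix A contains the proof.

**Lemma 2. (Cost of Averaging)** *Every full data release satisfies*

$$I(X;Z')-I(X;Z)=H(Y|X,Z')-H(Y|X,Z)-I(X;Z|Y).$$

*Proof.* The left side equals $H(X,Z)-H(X,Z')$. Write $H(X,Z)=H(X,Y,Z)-H(Y|X,Z)$, do the same for $Z'$, and use $H(X,Y,Z')-H(X,Y,Z)=I(X;Z|Y)$. ∎

The two lemmas give $\Delta(X;Y)\le H(Y|X)$, and data processing gives $\Delta(X;Y)\le I(X;Y)$. Adding these yields the elementary bound $\kappa\le1/2$.

**Split models:** Let $Q$ be independent of $Y$. For each value $q$, let $f_q$ and $g_q$ be functions such that $(f_q(Y),g_q(Y))$ determines $Y$. Take

$$X=(Q,f_Q(Y)),\qquad Z=(Q,g_Q(Y)).$$

Here $Q$ specifies which part of $Y$ is sensitive, and the full data mechanism releases the other part. The averaged release uses an independent copy of $Q$. By Lemma 2,

$$I(X;Z')-I(X;Z)=\sum_{q,q'}P_Q(q)P_Q(q')\,H\big(Y\,\big|\,f_q(Y),g_{q'}(Y)\big)-H(Q). \tag{2}$$

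**Remark 1. (Choice of Normalization)** No constant below one is possible if $H(Y)$ is replaced by $H(X)$. Let $Y$ be uniform on $\{1,\dots,m\}^k$ and $Q$ uniform on $\{1,\dots,k\}$. Let $f_q$ be the $q$th coordinate and $g_q$ the remaining coordinates. Then (2) equals $(1-\frac1k)\log m-\log k$, while $H(X)=\log(mk)$.

## III. Upper Bounds on the Privacy Loss

In the symmetric pair $SP(m,p)$ of [1], $X$ is uniform on $m$ symbols. The useful data $Y$ equals $X$ with probability $1-p$, and is otherwise uniform on the other symbols. Let

$$r_m(s):=\log m-s\log(m-1)-h_2(s),$$

where $h_2$ is the binary entropy function. For $D(P_{Y,Z})=\Pr(Y\ne Z)$, $p>0$, and $0\le\delta\le1-\frac1m-p$, Theorems 4 and 5 of [1] give

$$\pi_{\rm FD}(\delta)=r_m(p+\delta),\qquad \pi_{\rm OP}(\delta)=r_m\Big(p+\delta\Big(1-\frac{pm}{m-1}\Big)\Big).$$

Take $p=\frac12$ and $\delta=\frac12-\frac1m$. The first argument is $1-\frac1m$ and the second is at most $\frac34$, so

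$$\pi_{\rm FD}(\delta)=0,\qquad \pi_{\rm OP}(\delta)\ge\tfrac14H(Y)-1. \tag{3}$$

For this distortion measure, no data model with the same $H(Y)$ is worse by even three bits.

**Theorem 1. (Probability of Error)** *Let $\mathcal Z=\mathcal Y$ and $D(P_{Y,Z})=\Pr(Y\ne Z)$. For every data model and every $\delta\ge0$,*

$$\pi_{\rm OP}(\delta)-\pi_{\rm FD}(\delta)\le\tfrac14H(Y)+1+\frac{\log e}{e}.$$

Appendix B contains the proof.

We next allow any distortion measure and restrict the data model instead. The basic case is $X=(A,AY)$, where $Y$ is a uniform vector over a finite field and $A$ is an independent random matrix with any distribution. The argument covers homomorphisms of any finite group.

**Theorem 2. (Linear and Homomorphic Data Models)** *Let $Y$ be uniform on a finite group $G$, and let $Q$ be independent of $Y$. Let $X=(Q,YN_Q)$, where each $N_q$ is a normal subgroup of $G$ and $YN_q$ is the coset containing $Y$. Then*

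$$\Delta(X;Y)\le\tfrac14H(Y).$$

Appendix C contains the proof. The mechanisms are not required to be linear. The constant is sharp: if $N_Q$ is equally likely to be $\{1\}$ or $G$, then (2) gives $\Delta(X;Y)\ge\frac14H(Y)-1$.

With no restriction on either the data model or the distortion measure, we obtain a larger constant.

**Theorem 3. (General Upper Bound)** *For every data model,*

$$\Delta(X;Y)\le\frac12\Big(1-\frac1e\Big)H(Y).$$

The proof, in Appendix D, tracks the uncertainty left in $Y$ after observing many conditionally independent copies of $X$ and $Z$.

## IV. A Data Model with Loss Above One Quarter

Theorems 1 and 2 suggest that $\kappa=1/4$. We now give a split model showing that this is false.

Let $Y=(v_1,\dots,v_n)$ be a uniformly random ordered basis of $\mathbb F_2^n$. There are $\prod_{i=0}^{n-1}(2^n-2^i)$ such bases, so

$$n(n-1)\le H(Y)\le n^2. \tag{4}$$

For $A\subseteq\{1,\dots,n\}$, let $V_A$ be the span of $\{v_i:i\in A\}$. The index $Q$ is either a subset $A$ or one of two symbols, $\circ$ and $*$.

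| $q$ | Probability | Sensitive part $f_q(Y)$ | Released part $g_q(Y)$ |
|---|---|---|---|
| $\circ$ | $11/28$ | a constant | $Y$ |
| a subset $A$ | $16/28$ in total | $(v_j)_{j\notin A}$ and the cosets $(v_i+V_{A^c})_{i\in A}$ | the subspace $V_A$ |
| $*$ | $1/28$ | the unordered set $\{v_1,\dots,v_n\}$ | the lexicographic ranks of $v_1,\dots,v_n$ within this set |

Given that $Q$ is a subset, it contains each index independently with probability $1/4$. In each row, the two parts determine $Y$. For the middle row, this holds because, for $i\in A$, the vector $v_i$ is the only element of $V_A\cap(v_i+V_{A^c})$.

**Theorem 4. (The Symmetric Pair Is Not the Worst Case)** *For this data model, with $X=(Q,f_Q(Y))$,*

$$\Delta(X;Y)\ge\frac14H(Y)+\frac{\log n!}{784}-2n-1.$$

*In particular, $\kappa>1/4$. Moreover, there are an expected distortion and a level $\delta$ such that*

$$\pi_{\rm FD}(\delta)=0,\qquad \pi_{\rm OP}(\delta)\ge\frac14H(Y)+\frac{n\log n}{784}-O(n).$$

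Appendix E contains the proof. Theorems 3 and 4 together give (1).

The gain comes from the last row of the table. If that row made all of $Y$ sensitive and released nothing, then (2) would equal $\frac14H(Y)$ up to $O(n)$. The actual row moves the ordering of the basis, worth $\log n!$ bits, to the released part. This lowers two terms of (2). It raises a third term by more, because a span $V_A$ reveals at most $n$ bits about the ordering of a known basis.

**Remark 2. (Normality Is Needed)** View $Y$ as a uniform element of $GL_n(\mathbb F_2)$ with columns $v_i$. Each $f_q(Y)$ is then equivalent to a left coset: of the whole group for $\circ$, of a block unipotent subgroup for $A$, and of the permutation matrices for $*$. Hence Theorem 2 is false without the word "normal."

**Remark 3. (Size of the Margin)** The excess over $H(Y)/4$ is unbounded, but our estimate is positive only for extremely large $n$. The resulting lower bound on $\kappa-\frac14$ is numerically negligible.

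## V. Conclusion

We asked whether the symmetric pair of [1], on which output perturbation loses a quarter of the entropy of the useful data, is the worst case. Up to an additive constant, it is the worst case for probability of error, and no linear or homomorphic data model exceeds one quarter under any distortion measure. It is not the worst case in general, even for expected distortion and a perfectly private full data mechanism. Nevertheless, not observing the sensitive data always costs at most $0.3161\,H(Y)$ bits of additional leakage. The exact value of $\kappa$ within the interval (1) remains open.

## Appendix A: Proof of Lemma 1

If $Z$ is feasible for the full data problem, then $Z'$ is feasible for the output perturbation problem. Hence $\Delta(X;Y)$ is at most the stated supremum. The reverse inequality follows from the second assertion, which we now prove.

Replace $Z$, with small positive probability, by an independent uniform symbol of $\mathcal Z$. This does not increase $I(X;Z)$ and, by continuity, decreases $I(X;Z')$ by at most $\eta$. It therefore suffices to treat the case where $P_{X,Z'}$ is everywhere positive, with $\eta=0$. Define

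$$d(y,z):=-\sum_xP_{X|Y}(x|y)\log P_{X|Z'}(x|z),\qquad\delta:=H(X|Z').$$

Then $E[d(Y,Z)]=E[d(Y,Z')]=\delta$, so $\pi_{\rm FD}(\delta)\le I(X;Z)$. Any feasible output perturbation release $V$ satisfies

$$\delta\ge E[d(Y,V)]=E\big[-\log P_{X|Z'}(X|V)\big]\ge H(X|V),$$

by the Markov chain $X\to Y\to V$ and the nonnegativity of relative entropy. Thus $I(X;V)\ge I(X;Z')$. ∎

## Appendix B: Proof of Theorem 1

Let $Z$ be a feasible full data release. Define $K:=1(Z=Y)$, $t(y):=\Pr(K=1|Y=y)$, and

$$\ell(x,y):=\max\Big\{0,\ \log\frac{P_{Y|X}(y|x)}{P_Y(y)}\Big\}\le\log\frac1{P_Y(y)}.$$

Generate $V$ from $Y$ alone by setting $V=Y$ with probability $t(Y)$, and $V=\bot$ otherwise. Replacing $\bot$ by a fixed symbol of $\mathcal Y$ gives a feasible release with leakage at most $I(X;V)$. With $\theta:=\Pr(V=\bot)$, the symbol $\bot$ contributes at most $\theta\log\frac1\theta\le\frac{\log e}e$ to $I(X;V)$. Hence

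$$\pi_{\rm OP}(\delta)\le E[t(Y)\ell(X,Y)]+\frac{\log e}e. \tag{5}$$

For every $z\in\mathcal Y$,

$$\sum_xP_X(x)2^{\ell(x,z)}\le\sum_xP_X(x)\Big(1+\frac{P_{Y|X}(z|x)}{P_Y(z)}\Big)=2.$$

The variational lower bound on relative entropy and $\ell\ge0$ therefore give

$$I(X;Z)\ge E[\ell(X,Z)]-\log\sum_{x,z}P_X(x)P_Z(z)2^{\ell(x,z)}\ge E[K\ell(X,Y)]-1. \tag{6}$$

Finally, since $t(Y)-K\le0$ when $K=1$,

$$E\big[(t(Y)-K)\ell(X,Y)\big]\le E\Big[(1-K)t(Y)\log\frac1{P_Y(Y)}\Big]=E\Big[(1-t(Y))t(Y)\log\frac1{P_Y(Y)}\Big]\le\frac14H(Y).$$

Subtract (6) from (5) and take the infimum of $I(X;Z)$ over feasible $Z$. ∎

## Appendix C: Proof of Theorem 2

Fix a full data release $Z$. For a normal subgroup $N$ of $G$, define

$$h(N):=H(YN)=\log[G:N],\qquad\sigma(N):=I(Z;YN).$$

Since $Q$ is independent of $(Y,Z')$, we have $I(X;Z')=E[\sigma(N_Q)]$.

For normal subgroups $M$ and $N$, the identity $|M||N|=|MN||M\cap N|$ gives

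$$h(M)+h(N)=h(MN)+h(M\cap N). \tag{7}$$

The pair $(YM,YN)$ is equivalent to $Y(M\cap N)$, so (7) also says that $I(YM;YN)=h(MN)$. The coset $YMN$ is a function of each of $YM$ and $YN$. Submodularity of entropy conditioned on $Z$, together with (7), thus gives

$$\sigma(M)+\sigma(N)\le\sigma(MN)+\sigma(M\cap N). \tag{8}$$

Construct a chain $G=M_0\supsetneq M_1\supsetneq\dots\supsetneq M_J=\{1\}$ by choosing $M_j$, among the normal subgroups of $G$ properly contained in $M_{j-1}$, to maximize

$$\beta_j:=\frac{\sigma(M_j)-\sigma(M_{j-1})}{h(M_j)-h(M_{j-1})}=\frac{I(Z;YM_j\,|\,YM_{j-1})}{H(YM_j\,|\,YM_{j-1})}\in[0,1].$$

Then $\beta_{j+1}\le\beta_j$, since otherwise $M_{j+1}$ would have been a better choice at step $j$. Set $\beta_{J+1}:=0$.

For a normal subgroup $N$, put $C_j:=NM_j\cap M_{j-1}$. We have

$$\begin{aligned}
\sigma(NM_j)-\sigma(NM_{j-1})&\overset{(a)}\le\sigma(C_j)-\sigma(M_{j-1})\\
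&\overset{(b)}\le\beta_j\big[h(C_j)-h(M_{j-1})\big]\\
&\overset{(c)}=\beta_j\big[h(NM_j)-h(NM_{j-1})\big].
\end{aligned}$$

Steps (a) and (c) apply (8) and (7) to the pair $NM_j$, $M_{j-1}$, and step (b) uses the maximality of $\beta_j$. Summing over $j$ and then summing by parts,

$$\sigma(N)\le\sum_{j=1}^J(\beta_j-\beta_{j+1})\,h(NM_j). \tag{9}$$

Next,

$$E[h(N_QM_j)]=I(X;YM_j)\le I(X;Z)+H(YM_j|Z)=I(X;Z)+h(M_j)-\sigma(M_j).$$

Averaging (9) over $N=N_Q$ and summing by parts again gives

$$I(X;Z')\le\beta_1I(X;Z)+\sum_{j=1}^J\beta_j(1-\beta_j)\big[h(M_j)-h(M_{j-1})\big]\le I(X;Z)+\frac14H(Y).$$

Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

The main step is an inequality for arrays of numbers.

**Lemma 3.** *Let $F(k,l)\ge0$, for integers $k,l\ge0$, be symmetric and convex in each argument. Suppose that*

$$F(k+1,l)+F(k,l+1)\le F(k,l)\quad\text{for all }k,l. \tag{10}$$

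*Then $F(1,1)\le(1-\frac1e)F(1,0)$.*

*Proof.* We first construct some constants. For $k\ge1$, let

$$w_k:=\sum_{j\ge k}\frac{j-k+1}{j!},$$

so that $w_1=e$ and $w_2=1$. For $k\ge2$,

$$(k+1)w_k-(k-1)w_{k+1}=\sum_{j\ge k}\frac{2j-k+1}{j!}=w_k+\sum_{j\ge k-1}\frac1{j!}=w_{k-1}.$$

Shifting the index also gives $w_{k-1}=\sum_{j\ge k}j(j-k+1)/j!\ge kw_k$. Hence the numbers $\rho_k:=w_{k-1}/w_k-k$, for $k\ge2$, are nonnegative and satisfy

$$\rho_2=e-2,\qquad\rho_k=\frac{2+\rho_{k+1}}{k+1+\rho_{k+1}}. \tag{11}$$

Applying (11) three times gives first $\rho_k\le1$, then $\rho_k\le3/(k+2)$, and then

$$\rho_{k+1}\le\frac{2+3/(k+4)}{k+2}\le\frac2k. \tag{12}$$

For $k\ge2$, let $u_k:=F(k,k-1)-\rho_kF(k,0)$. Now fix $k\ge1$, and write

$$a:=F(k,0),\quad b:=F(k,0)-F(k,1),\quad\rho:=\rho_{k+1},\quad\epsilon:=\max\{u_{k+1},0\}.$$

By (10), $F(k+1,0)\le b$. Convexity and symmetry give

$$a-(k+1)b\le F(k,k+1)=F(k+1,k)\le\rho b+\epsilon,$$

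and therefore

$$b\ge\frac{a-\epsilon}{k+1+\rho}. \tag{13}$$

For $k\ge2$, we have $k-1=\frac2k\cdot1+\frac{k-2}k\cdot(k+1)$. Convexity thus yields

$$\begin{aligned}
F(k,k-1)&\le\frac2k(a-b)+\frac{k-2}k(\rho b+\epsilon)\\
&=\epsilon+\frac{2(a-\epsilon)-\big(2-(k-2)\rho\big)b}{k}\\
&\le\epsilon+(a-\epsilon)\frac{2+\rho}{k+1+\rho}\\
&\le\epsilon+\rho_ka.
\end{aligned}$$

The third line uses (13) and the inequality $2-(k-2)\rho\ge0$, which follows from (12). The last line uses (11).

We have shown that $u_k\le\max\{u_{k+1},0\}$ for all $k\ge2$. Consequently, $u_2\le\max\{u_k,0\}\le F(k,k-1)$ for all such $k$. By (10) and symmetry,

$$2F(k+1,k)\le F(k,k)\le F(k,k-1),$$

so $F(k,k-1)\to0$ and $u_2\le0$. Inequality (13) with $k=1$ now has $\epsilon=0$ and $2+\rho=e$. It reads $F(1,0)-F(1,1)\ge F(1,0)/e$. ∎

To prove the theorem, fix a full data release $Z$. Given $Y$, draw $X_1,X_2,\dots$ from $P_{X|Y}$ and $Z_1,Z_2,\dots$ from $P_{Z|Y}$, independently of each other and of the original pair $(X,Z)$. Define

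$$S_{k,l}:=(X_1,\dots,X_k,Z_1,\dots,Z_l),\qquad R(k,l):=H(Y|S_{k,l}),\qquad\mu:=H(Y|X,Z)+I(X;Z|Y).$$

By Lemma 2, $I(X;Z')-I(X;Z)=R(1,1)-\mu$.

The difference

$$R(k,l)-R(k,l+1)=I(Y;Z|S_{k,l})=H(Z|S_{k,l})-H(Z|Y)$$

is nonnegative and nonincreasing in $l$. Thus $R$ is nonincreasing and convex in $l$, and likewise in $k$. Writing $S=S_{k,l}$, we also have

$$\begin{aligned}
R(k+1,l)+R(k,l+1)-R(k,l)&=H(Y|S,X)+H(Y|S,Z)-H(Y|S)\\
&=H(Y|S,X,Z)+I(X;Z|Y,S)-I(X;Z|S)\\
&\le\mu,
\end{aligned}\tag{14}$$

because $I(X;Z|Y,S)=I(X;Z|Y)$.

Let $R_+(k,l):=\max\{R(k,l)-\mu,0\}$. This array is nonincreasing and convex in each argument. It satisfies (10): by (14) when both terms on the left are positive, and by monotonicity otherwise. Hence Lemma 3 applies to $F(k,l):=\frac12[R_+(k,l)+R_+(l,k)]$. Since $2F(1,0)\le F(0,0)\le H(Y)$,

$$I(X;Z')-I(X;Z)\le F(1,1)\le\frac12\Big(1-\frac1e\Big)H(Y).$$

Lemma 1 completes the proof. ∎

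## Appendix E: Proof of Theorem 4

Write $H:=H(Y)$, $L:=\log n!$, and $\Phi(q,q'):=H(Y|f_q(Y),g_{q'}(Y))$. Since $Y$ is uniform, $\Phi(q,q')$ is the expected logarithm of the number of bases that agree with $Y$ under both $f_q$ and $g_{q'}$.

Let $A$ and $B$ be independent random subsets, each containing every index independently with probability $1/4$. Say that $A$ *cuts* the ordered pair $(i,j)$ if $i\in A$ and $j\notin A$. For $i\ne j$, this has probability $3/16$. We bound five terms of (2), using (4) to compare $n(n-1)$ with $H$.

**Case 1: $(\circ,B)$.** By reduced row echelon form, $\mathbb F_2^n$ has at most $\binom nk2^{k(n-k)}$ subspaces of dimension $k$. Hence $\Phi(\circ,B)\ge H-|B|(n-|B|)-n$, and

$$E[\Phi(\circ,B)]\ge\tfrac{13}{16}H-n.$$

**Case 2: $(\circ,*)$.** The function $g_*$ takes $n!$ values, so

$$\Phi(\circ,*)\ge H-L.$$

**Case 3: $(A,B)$.** The bases that agree with $Y$ under $f_A$ are exactly those obtained by the substitutions

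$$v_i\mapsto v_i+\sum_{j\notin A}c_{ij}v_j\qquad(i\in A,\ c_{ij}\in\mathbb F_2). \tag{15}$$

Distinct coefficients give distinct bases. If $c_{ij}=0$ for every pair cut by $B$, then the new vectors indexed by $B$ still lie in $V_B$, and so still span it. Thus $\Phi(A,B)$ is at least the number of pairs cut by $A$ but not by $B$. It follows that

$$E[\Phi(A,B)]\ge\tfrac3{16}\cdot\tfrac{13}{16}\,n(n-1)\ge\tfrac{39}{256}H-n.$$

**Case 4: $(A,*)$.** For fixed $A$, (15) gives $H(Y|f_A(Y))=|A|(n-|A|)$. The value $f_A(Y)$ determines the relative order of the vectors $v_j$ with $j\notin A$. Given this order, $g_*(Y)$ is determined by the ranks of the other $|A|$ vectors, so $H(g_*(Y)|f_A(Y))\le|A|\log n$. Using $n\log n\le L+2n$,

$$E[\Phi(A,*)]\ge\tfrac3{16}n(n-1)-\tfrac14n\log n\ge\tfrac3{16}H-\tfrac14L-n.$$

**Case 5: $(*,B)$.** Permuting the basis vectors within $B$, and within its complement, changes neither the unordered basis nor $V_B$. Hence

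$$\Phi(*,B)\ge\log\big(|B|!\,(n-|B|)!\big)\ge L-n.$$

These five cases have probabilities $176$, $11$, $256$, $16$, and $16$, each divided by $28^2=784$. The remaining terms of the sum in (2) are nonnegative. That sum is therefore at least

$$\frac{143H+11(H-L)+39H+(3H-4L)+16L}{784}-n=\frac H4+\frac L{784}-n.$$

Since $H(Q)\le\log(2^n+2)\le n+1$, the release $Z=(Q,g_Q(Y))$ satisfies

$$I(X;Z')-I(X;Z)\ge\frac H4+\frac L{784}-2n-1. \tag{16}$$

Lemma 1 gives the first assertion. Since $L=n\log n-O(n)$, the right side exceeds $H/4$ for large $n$, and so $\kappa>1/4$.

It remains to make the full data release perfectly private. We follow the argument of [13, Sec. V]. By the strong functional representation lemma [13, Theorem 1 and Eq. (1)], there is a finite-valued random variable $U$, jointly distributed with $(X,Z)$ and independent of $X$, such that

$$H(Z|U)\le I(X;Z)+\log\big(I(X;Z)+1\big)+4.$$

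Generating $U$ from $(X,Z)$ makes it a full data release with zero leakage. Let $(U',Z')$ be the averaged release of the pair $(U,Z)$. Its components are averaged releases of $U$ and $Z$, and $P_{U',Z'}=P_{U,Z}$. Therefore

$$I(X;U')\ge I(X;U',Z')-H(Z'|U')\ge I(X;Z')-H(Z|U).$$

Since $I(X;Z)\le H(Q)+H(Y)\le n^2+n+1$, inequality (16) gives

$$I(X;U')\ge\frac H4+\frac{n\log n}{784}-O(n).$$

Applying the second assertion of Lemma 1 to $U$, with $\eta=1$, yields the required expected distortion and level $\delta$. ∎
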